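\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\B}{\mathrm{B}}

\title{Ex-Post Clock Auction with Finalists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact fraction of the optimal revenue that can be guaranteed when $m$ identical units may be sold only to the $k$ highest of $n$ unit-demand bidders, whose private values are i.i.d.\ from a bounded, possibly irregular, distribution. Under dominant strategies the best such auction is an ex-post clock auction that stops at $k$ finalists, but Bayesian auctions guarantee strictly more whenever $m<k<n$. With one unit and arbitrarily many bidders, a second finalist raises Sornwanee's guarantee of about $0.682$ to about $0.755$ and $0.796$, respectively, and no further. Two finalists out of $2n-2$ bidders always match the optimal one-unit auction with $n\ge3$ bidders, whereas with one finalist no number of bidders suffices.
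\end{abstract}

Let $\mathcal F$ be the set of distributions $F\ne\delta_0$ on $[0,\infty)$ with bounded support. For $F\in\mathcal F$ and $u\in(0,1]$, the value and the posted price revenue at tail quantile $u$ are
\[
V(u):=\sup\{p:F([p,\infty))\ge u\},\qquad R(u):=uV(u),
\]
and we set $R(0):=0$. There are $m$ identical units. Bidder $i$ wants one unit and values it at $V(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$. Bidders are ranked by quantile, so a lower quantile is a higher bid. We write $U_{(i:j)}$ for the $i$th lowest of $U_1,\dots,U_j$, with $U_{(j+1:j)}:=1$.

The ex-post clock auction of Sornwanee~\cite{Sor} sells one unit. It eliminates all bidders but one, and offers her the price that is optimal given what the clock has revealed. Its worst-case ratio to the optimal revenue is about $0.682$. We ask how much can be gained by stopping the clock earlier. Call the $k$ highest of $N$ bidders the \emph{finalists}, and call an auction a \emph{finalist auction} if it never serves anyone else. The \emph{ex-post clock auction with $k$ finalists} stops at the quantile $U_{(k+1:N)}$ and then runs the optimal auction for the finalists' posterior.\footnote{For one unit this is Ronen's $k$-lookahead auction~\cite{Ron}, with ties broken by quantile. Ronen proved the guarantee $k/(k+1)$ for independent values. Bounds for correlated values are in~\cite{DFK,CHLW}, and a variant with pooling is studied in~\cite{FGTW}. For several units and $k=m$, the guarantee $1/2$ holds even under correlation~\cite{Ron,CFK}. For i.i.d.\ irregular values, the only exact ratio that we know of is the case $k=m=1$ in~\cite{Sor}.}

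Throughout, $1\le m\le k<N$ and $m\le n\le N$. We compare finalist auctions for $N$ bidders with the unrestricted optimal auction for $n$ bidders. With $X\sim\Bin(N,t)$, we will show that the best guarantee over $\mathcal F$ is exactly
\[
\min_{t\in[0,1]}\frac{Nt+\frac mk\,\E(k-X)^+}{nt+m(1-t)}
\qquad\text{and}\qquad
\min_{t\in[0,1]}\frac{Nt+\E\min\{m,(k-X)^+\}}{nt+m(1-t)}
\]
under dominant strategy and Bayesian incentive compatibility, respectively. The first is attained by the clock auction. Both reduce to the ratio of~\cite{Sor} when $k=m=1$ and $N=n$. When $m<k<n=N$ the second is strictly larger, although values are private and independent.\footnote{This is consistent with the equivalence of Bayesian and dominant strategy implementation~\cite{MV,GGKMS}, because the equivalent dominant strategy auction may have to serve bidders who are not finalists.} Taking $N>n$ gives the exact number of additional bidders that makes up for the restriction to finalists.\footnote{The question is modelled on Bulow and Klemperer~\cite{BK}. Their theorem needs regularity and ours does not. On the other hand, our auctions use $F$ and theirs does not.}

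\section{Expected Revenue}

Define $\bar R(u):=\max_{s\in[0,u]}R(s)$. The maximum exists because $R$ is upper semi-continuous. The function $\bar R$ is non-decreasing. Also, $\bar R(u)/u$ is non-increasing, since $R(\lambda s)\ge\lambda R(s)$ for $\lambda\in[0,1]$. As the support is bounded, $\bar R$ is Lipschitz. Let $H$ be its least concave majorant. It is non-decreasing and Lipschitz, and it agrees with $\bar R$ at $0$ and $1$.

An allocation rule is \emph{$\D$-monotone} if each bidder's probability of being served is non-increasing in her quantile, for all fixed quantiles of the others. It is \emph{$\B$-monotone} if each interim allocation $x_i(u):=\P(i\text{ is served}\mid U_i=u)$ is non-increasing. In either case, let $T_i\in[0,1]$ be a random threshold with $\P(T_i>u)=x_i(u)$. We ignore null sets of quantiles. For Lipschitz $f$ with $f(0)=0$,
\begin{equation}\label{eq:parts}
\sum_i\E f(T_i)=\E\sum_{i\text{ served}}f'(U_i).
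\end{equation}

We use three facts from Myerson~\cite{Mye}, in their standard multi-unit form.
\begin{enumerate}
\item A $\B$-monotone rule has payments that make it Bayesian incentive compatible and individually rational, with revenue $\sum_i\E R(T_i)$. For a $\D$-monotone rule, both properties can be made to hold ex post.
\item If $V$ is strictly decreasing, every Bayesian incentive compatible and individually rational auction is $\B$-monotone and earns at most $\sum_i\E R(T_i)$.
\item The optimal revenue from $n\ge m$ bidders is attained by a $\D$-monotone rule and equals
\begin{equation}\label{eq:opt}
\OPT(F,n)=\E\sum_{i=1}^mH'(U_{(i:n)})=n\,\E H(U_{(m:n-1)}).
\end{equation}
\end{enumerate}

Let $\REV^\D(F,N)$ be the supremum of the revenue over finalist auctions that are dominant strategy incentive compatible and ex-post individually rational. Let $\REV^\B(F,N)$ be the supremum over those that are Bayesian incentive compatible and interim individually rational. The following is Ronen's conditioning argument~\cite{Ron}.

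\begin{proposition}\label{prop:clock}
The ex-post clock auction with $k$ finalists earns $\REV^\D(F,N)$.
\end{proposition}
\begin{proof}
A bidder is a finalist exactly when her quantile is below the $k$th lowest among the others, and the clock then stops at that number whatever she reports. So the clock auction is $\D$-monotone. Now take any dominant strategy finalist auction, and condition on the identities and quantiles of the non-finalists. They pay at most zero. The finalists face an incentive compatible and individually rational auction, which earns at most the optimum for their posterior.
\end{proof}

Ex-post pricing can be added to any monotone rule.

\begin{lemma}\label{lem:price}
Let $\sigma\in\{\D,\B\}$. If a $\sigma$-monotone rule serves only finalists, then $\REV^\sigma(F,N)\ge\sum_i\E\bar R(T_i)$.
\end{lemma}
\begin{proof}
Let $\tau(u)$ be the largest maximizer of $R$ on $[0,u]$, and put $\tilde x_i(u):=\P(\tau(T_i)>u)\le x_i(u)$. When the rule selects bidder $i$ at quantile $u$, serve her only with probability $\tilde x_i(u)/x_i(u)$. The new rule is $\B$-monotone with thresholds $\tau(T_i)$, and $R(\tau(T_i))=\bar R(T_i)$. For $\sigma=\D$, do the same conditionally on the other bidders' quantiles.
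\end{proof}

We also express the benchmark in terms of the market with $N$ bidders. Let $g(u):=H(u)-uH'(u)$. By concavity, $g$ is non-negative and non-decreasing.

\begin{lemma}\label{lem:bench}
Let $Y:=U_{(m:N-1)}$. For every $\gamma\in[0,1]$,
\[
\OPT(F,N)-\gamma\,\OPT(F,n)\ \ge\ \E\big[(N-\gamma n)\,g(Y)+(1-\gamma)N\,YH'(Y)\big].
\]
\end{lemma}
\begin{proof}
For $m\le l<N$, equation~\eqref{eq:opt} gives
\[
\OPT(F,l+1)-\OPT(F,l)=\E\big(H'(U_{l+1})-H'(U_{(m:l)})\big)^+=\E g(U_{(m:l)})\ge\E g(Y).
\]
Since $\OPT(F,N)=\E[Ng(Y)+NYH'(Y)]$, it follows that $\OPT(F,n)\le\E[ng(Y)+NYH'(Y)]$. Subtracting $\gamma$ times the latter from the former proves the lemma.
\end{proof}

\section{Ironings among Finalists}

The optimal auction irons by holding a uniform lottery among all bidders in an interval. A finalist auction cannot do so when the interval contains a non-finalist. This section gives two substitutes.

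Consider an auxiliary market with $\nu$ bidders with independent uniform quantiles, $\kappa$ finalists and $\mu$ units, where $1\le\mu\le\kappa<\nu$. The \emph{reach} of a rule at $t\in[0,1]$ is the expected number of served bidders whose quantile exceeds $t$. If every bidder has interim allocation $x$, the reach is $\nu\int_t^1x$. It is therefore convex when $x$ is non-increasing. The unrestricted lottery has reach $\mu(1-t)$, and we want to come close to it.

Let $X\sim\Bin(\nu,t)$ count the quantiles in $[0,t]$. Exactly $(\kappa-X)^+$ finalists have quantile above $t$. Define
\[
W^\D_{\nu,\kappa,\mu}(t):=\frac\mu\kappa\,\E(\kappa-X)^+,\qquad
W^\B_{\nu,\kappa,\mu}(t):=\E\min\{\mu,(\kappa-X)^+\},
\]
and write $\check W$ for the greatest convex minorant of $W$ on $[0,1]$.

\begin{lemma}\label{lem:iron}
Let $\sigma\in\{\D,\B\}$.
\begin{enumerate}
\item[(a)] Some symmetric $\sigma$-monotone rule serves only finalists and has reach $\check W^\sigma_{\nu,\kappa,\mu}$.
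\item[(b)] For all $t\in[0,1]$, we have $\check W^\sigma_{\nu+1,\kappa+1,\mu+1}(t)\le\check W^\sigma_{\nu,\kappa,\mu}(t)+1-t$.
\end{enumerate}
\end{lemma}

The two cases are proved in the next two subsections.

\subsection{Ironing via Lottery}

\begin{proof}[Proof of Lemma~\ref{lem:iron} for $\sigma=\D$]
Serve a uniformly random set of $\mu$ finalists.\footnote{A lottery among the top few bidders is also used in place of ironing by Celis, Lewis, Mobius and Nazerzadeh~\cite{CLMN}.} This rule is $\D$-monotone and has reach $W^\D$. In particular $W^\D$ is convex, so $\check W^\D=W^\D$ and (a) holds. For (b), write
\[
\mu(1-t)-W^\D_{\nu,\kappa,\mu}(t)=\frac\mu\kappa\big(\E\min\{\kappa,X\}-\kappa t\big).
\]
Both factors on the right are non-negative. Neither decreases when $\nu$, $\kappa$ and $\mu$ each grow by one. For the second factor, this is because $\min\{\kappa+1,X+\xi\}\ge\min\{\kappa,X\}+\xi$ for $\xi\in\{0,1\}$.
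\end{proof}

\subsection{Ironing via Weakest Finalists}

Serving the $\mu$ \emph{weakest} finalists gives reach $W^\B$, the largest possible at every $t$. This rule need not be monotone. The usual repair, which redraws a bidder's quantile within an interval, could serve a non-finalist. We show that the ironed interim allocation is nevertheless feasible.

Write $W=W^\B_{\nu,\kappa,\mu}$ and $r:=\kappa-\mu$. For $t\in(0,1)$, put $p_i:=\P(X=i)$ and $q_i:=i(\nu-i)p_i$. Differentiating $W(t)=\sum_{j=r}^{\kappa-1}\P(X\le j)$ gives
\begin{equation}\label{eq:deriv}
W'(t)=-\frac1t\sum_{i=r+1}^{\kappa}ip_i,\qquad W''(t)=\frac{q_\kappa-q_r}{t(1-t)}.
\end{equation}
The ratio $q_r/q_\kappa$ is non-increasing in $t$, so $W$ is first concave and then convex. Hence there is $\theta\in[0,1]$ such that $\check W$ is affine on $[0,\theta]$ and equals $W$ on $\{0\}\cup[\theta,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:iron} for $\sigma=\B$]
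(a) The function $x^*:=-\check W'/\nu$ is non-negative and non-increasing, and $\check W(1)=0$. It suffices to realize $x^*$ as an interim allocation. For measurable $A\subseteq[0,1]$, let
\[
f(A):=\E\min\{\mu,\ \text{number of finalists with quantile in }A\}.
\]
This set function is submodular. The number of bidders with quantile outside $A$ is $\Bin(\nu,1-|A|)$, so $f(A)\ge W(1-|A|)$. Let $C:=(\theta,1]$. Then $f(C)=\check W(\theta)$, and since $x^*$ is constant on $(0,\theta)$,
\[
f(A\cup C)-f(C)\ge\check W(\theta-|A\setminus C|)-\check W(\theta)=\nu\int_{A\setminus C}x^*.
\]
The rule that serves the weakest finalists has interim allocation $x^*$ on $C$, so $f(A\cap C)\ge\nu\int_{A\cap C}x^*$. By submodularity,
\begin{equation}\label{eq:border}
f(A)\ge f(A\cup C)-f(C)+f(A\cap C)\ge\nu\int_Ax^*.
\end{equation}

We finish with a separation argument in the manner of Border~\cite{Bor}. Consider the symmetric measurable maps $y:[0,1]^\nu\to[0,1]^\nu$ with $\sum_iy_i\le\mu$ and $y_i=0$ for non-finalists. Each gives the marginals of a lottery over sets of at most $\mu$ finalists. These maps form a closed, bounded, convex subset of $L^2$. Their interim allocations thus form a convex, weakly compact set $\mathcal X\subset L^2[0,1]$.

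If $x^*\notin\mathcal X$, some $\phi\in L^2[0,1]$ has $\int\phi x^*>\int\phi x$ for all $x\in\mathcal X$. Take the rule that serves up to $\mu$ finalists with the largest positive $\phi(U_i)$, breaking ties by quantile. By~\eqref{eq:border}, its interim allocation $x$ satisfies
\[
\nu\int\phi x=\int_0^\infty f(\{\phi>c\})\,dc\ \ge\ \nu\int\phi^+x^*\ \ge\ \nu\int\phi x^*,
\]
a contradiction.

(b) Write $W_+=W^\B_{\nu+1,\kappa+1,\mu+1}$. Conditioning on the additional bidder gives
\begin{equation}\label{eq:step}
W_+(t)-W(t)-(1-t)=t\,\P(X<r)-(1-t)\,\P(X>\kappa).
\end{equation}
We claim that this is at most zero for $t\in(\theta,1)$. The case $r=0$ is immediate, so let $r\ge1$, and put $Q:=\P(r<X\le\kappa)$.

The tangent to $W$ at $t$ lies below $\check W$, so $W(t)-tW'(t)\le W(0)=\mu$. By~\eqref{eq:deriv}, this reads $\mu\P(X\le r)+\kappa Q\le\mu$, or
\[
rQ\le\mu\,\P(X>\kappa).
\]
Moreover $W''(t)\ge0$, so $q_r\le q_\kappa$. The sequence $q_1,\dots,q_{\nu-1}$ is proportional to the probabilities of $\Bin(\nu-2,t)$ and is therefore log-concave. It follows that $q_i\le q_r\le q_j$ whenever $i\le r\le j\le\kappa$. Consequently,
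\[
\frac t{1-t}\,\P(X<r)=\sum_{i=1}^r\frac{q_i}{(\nu-i)(\nu-i+1)}\le\frac{r\,q_r}{\nu(\nu-r)},
\qquad
Q=\sum_{j=r+1}^\kappa\frac{q_j}{j(\nu-j)}\ge\frac{\mu\,q_r}{\nu(\nu-r)}.
\]
Together these give $\frac t{1-t}\P(X<r)\le rQ/\mu\le\P(X>\kappa)$, which is the claim.

The expression~\eqref{eq:step} is continuous and vanishes at $0$ and $1$. Hence $\check W_+(t)\le\check W(t)+1-t$ on $\{0\}\cup[\theta,1]$. On $[0,\theta]$ the left side is convex and the right side is affine, so the inequality holds there too.
\end{proof}

\section{Competitive Ratios}

For $\sigma\in\{\D,\B\}$, define
\[
\gamma^\sigma(N,n):=\min_{t\in[0,1]}\frac{Nt+W^\sigma_{N,k,m}(t)}{nt+m(1-t)}.
\]
Taking $t=0$ shows that $\gamma^\sigma(N,n)\le1$. Let $w^\D(i):=\frac mk(k-i)^+$ and $w^\B(i):=\min\{m,(k-i)^+\}$, and let $P_x$ be a Poisson variable with mean $x$.

\begin{lemma}\label{lem:size}
For $k<M\le N$ and $t\in[0,1]$,
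\begin{equation}\label{eq:size}
Mt+\check W^\sigma_{M,k,m}(t)\ \ge\ \gamma^\sigma(N,n)\Big(\frac nNMt+m(1-t)\Big).
\end{equation}
Moreover, $\gamma^\sigma(n,n)$ is non-increasing in $n>k$, with limit
\[
\gamma^\sigma_\infty:=\inf_{x\ge0}\frac{x+\E w^\sigma(P_x)}{x+m}.
\]
\end{lemma}
\begin{proof}
As in~\cite{Sor}, substitute $x=Mt/(1-t)$. Then
\[
\frac{Mt+W^\sigma_{M,k,m}(t)}{\frac nNMt+m(1-t)}
=\frac{x+(1+x/M)\,\E w^\sigma(X_M)}{\frac nNx+m},
\qquad X_M\sim\Bin\Big(M,\frac x{M+x}\Big).
\]
For fixed $x$, the probability $\P(X_M=i)$ is proportional to $\frac{x^i}{i!}\prod_{l<i}(1-l/M)^+$. So $X_M$ increases with $M$ in the likelihood ratio order. Since $w^\sigma$ is non-negative and non-increasing, the numerator on the right is non-increasing in $M$. It tends to $x+\E w^\sigma(P_x)$, which proves the second statement.

Comparing $M$ with $N$ proves~\eqref{eq:size} with $W$ in place of $\check W$. All other terms of~\eqref{eq:size} are affine in $t$, so the inequality passes to the convex minorant.
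\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le m\le k<N$ and $m\le n\le N$. For $\sigma\in\{\D,\B\}$,
\[
\inf_{F\in\mathcal F}\frac{\REV^\sigma(F,N)}{\OPT(F,n)}=\gamma^\sigma(N,n).
\]
The infimum is unchanged if $F$ is required to be atomless.
\end{theorem}

\begin{proof}
Fix $F\in\mathcal F$ and write $\gamma=\gamma^\sigma(N,n)$. We first construct a finalist auction that earns at least $\gamma\,\OPT(F,n)$.

\medskip\noindent\emph{Intervals.}
The set $\{H>\bar R\}$ is a countable union of disjoint open intervals. On each such $I=(a,b)$ the function $H$ is affine, and $H=\bar R$ at $a$ and $b$. Put $v_I:=H(b)/b$. Since $H$ is concave and non-decreasing with $H(0)=0$, there is $t_I\in[0,1]$ such that
\begin{equation}\label{eq:affine}
H'=v_I(1-t_I)\quad\text{and}\quad g=v_It_Ib\quad\text{on }I.
\end{equation}
Then $H(a)=v_Ic_I$, where $c_I:=a+t_I(b-a)$. Define $L(u):=v_I\max\{c_I,u\}$ on each $I$, and $L:=H$ elsewhere.\footnote{This lower envelope is the one used in~\cite{Sor}. Our extremal distributions below are a perturbation of the monotone majorant of the example given there.} The monotonicity of $\bar R(u)$ and of $\bar R(u)/u$ gives $L\le\bar R$. The function $L$ is Lipschitz. Its derivative is $v_I\one_{u>c_I}$ on $I$, and equals $H'$ almost everywhere outside the intervals.

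\medskip\noindent\emph{The rule.}
Let $J_I$ count the $N$ bidders' quantiles in $[0,a]$, and let $M_I$ count those in $[0,b)$. Call $I$ \emph{contested} if $J_I<m<M_I$, and denote this event by $C_I$. It occurs exactly when $I$ contains both $U_{(m:N)}$ and $U_{(m+1:N)}$, so at most one interval is contested.

If no interval is contested, serve the $m$ highest bidders. If $I$ is contested, serve the $J_I$ bidders in $[0,a]$, and assign the other $m-J_I$ units among the bidders in $I$ as follows.
\begin{itemize}
\item If $M_I\le k$, use a uniform lottery.
\item If $M_I>k$, apply the rule of Lemma~\ref{lem:iron}(a) with parameters $(M_I-J_I,\,k-J_I,\,m-J_I)$ to the rescaled quantiles $(U_i-a)/(b-a)$.
\end{itemize}
Only finalists are served.

To check $\sigma$-monotonicity, let $Y_i$ be the $m$th lowest quantile among the bidders other than $i$. It equals $U_{(m:N)}$ or $U_{(m+1:N)}$, so a contested interval must contain it. If $Y_i$ lies in no interval, bidder $i$ is served exactly when $U_i<Y_i$. If $Y_i\in I=(a,b)$, she is served when $U_i\le a$ and is not served when $U_i\ge b$. When $U_i\in I$, the interval is contested, with counts that do not depend on her position in it.

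For $\sigma=\D$, monotonicity now follows from that of the rule used within $I$. For $\sigma=\B$, condition on the numbers of other quantiles in $[0,a]$ and in $I$. These numbers determine whether $Y_i\in I$, and they leave the other quantiles in $I$ independent and uniform. Her interim allocation is therefore an average of non-increasing functions.

\medskip\noindent\emph{The loss.}
By Lemma~\ref{lem:price} and equations~\eqref{eq:parts} and~\eqref{eq:opt},
\[
\OPT(F,N)-\REV^\sigma(F,N)\le\E\sum_{i=1}^mH'(U_{(i:N)})-\E\sum_{i\text{ served}}L'(U_i).
\]
A bidder outside the intervals is served exactly when she is among the $m$ highest, so she contributes zero to the right side. For the bidders in $I$, condition on $J_I=J$ and $M_I=M$, and abbreviate $v=v_I$ and $t=t_I$. Their quantiles are independent and uniform on $I$, where $L'$ has the same average as $H'$. Their contribution is thus zero if $J\ge m$, if $M\le m$, or if a uniform lottery is used.

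In the remaining case $J<m$ and $M>k$. Applying Lemma~\ref{lem:iron}(b) $J$ times, and then~\eqref{eq:size}, we bound their contribution by
\begin{align*}
v\big[(m-J)(1-t)-\check W^\sigma_{M-J,k-J,m-J}(t)\big]
&\le v\big[m(1-t)-\check W^\sigma_{M,k,m}(t)\big]\\
&\le v\Big[\Big(1-\frac{\gamma n}N\Big)Mt+(1-\gamma)m(1-t)\Big].
\end{align*}
The last expression is non-negative for every $M$. Therefore
\begin{equation}\label{eq:loss}
\OPT(F,N)-\REV^\sigma(F,N)\le\sum_Iv_I\Big[\Big(1-\frac{\gamma n}N\Big)t_I\,\E[M_I\one_{C_I}]+(1-\gamma)(1-t_I)\,m\,\P(C_I)\Big].
\end{equation}

\medskip\noindent\emph{Comparison with the benchmark.}
Each $Y_i$ is independent of $U_i$ and distributed as $Y=U_{(m:N-1)}$. On $C_I$, every $Y_i$ lies in $I$. Hence
\begin{align*}
\E[M_I\one_{C_I}]&\le\sum_i\P(U_i<b,\ Y_i\in I)=Nb\,\P(Y\in I),\\
m\,\P(C_I)&\le\sum_i\P(U_i<Y_i,\ Y_i\in I)=N\,\E[Y\one_{Y\in I}].
\end{align*}
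By~\eqref{eq:affine}, the right side of~\eqref{eq:loss} is then at most
\[
\sum_I\E\Big[\big((N-\gamma n)\,g(Y)+(1-\gamma)N\,YH'(Y)\big)\one_{Y\in I}\Big].
\]
The expression in parentheses is non-negative everywhere, and the intervals are disjoint. So Lemma~\ref{lem:bench} bounds the sum by $\OPT(F,N)-\gamma\,\OPT(F,n)$. This proves $\REV^\sigma(F,N)\ge\gamma\,\OPT(F,n)$.

\medskip\noindent\emph{Tightness.}
Fix $t\in(0,1)$. For $\epsilon\in(0,1)$, let $F_\epsilon$ have revenue function
\[
R_\epsilon(u):=\min\{u/\epsilon,\ \max\{t,u\}\}+\epsilon u(1-u).
\]
The value $R_\epsilon(u)/u$ is bounded and strictly decreasing, so $F_\epsilon\in\mathcal F$ is atomless. The concave majorant lies above the chord from $(\epsilon t,t)$ to $(1,1)$. Since $\E U_{(m:n-1)}=m/n$, equation~\eqref{eq:opt} and Fatou's lemma give
\[
\liminf_{\epsilon\to0}\OPT(F_\epsilon,n)\ge nt+m(1-t).
\]

For Bayesian auctions, note that $R_\epsilon'(u)\le\epsilon^{-1}\one_{u<\epsilon t}+\one_{u>t}+\epsilon$. No finalist auction has reach above $W^\B_{N,k,m}(t)$ at $t$. By~\eqref{eq:parts},
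\[
\REV^\B(F_\epsilon,N)\le Nt+W^\B_{N,k,m}(t)+m\epsilon.
\]

For dominant strategies, use Proposition~\ref{prop:clock} and condition on $Z:=U_{(k+1:N)}$. The finalists are independent and uniform on $[0,Z]$. A threshold $T\le Z$ sells with probability $T/Z$ and earns $R_\epsilon(T)/Z$. On $[0,Z]$ we have $R_\epsilon(u)\le t+\epsilon+(1-t/Z)^+u$. Since at most $m$ units are sold, the conditional revenue is at most
\[
\frac{k(t+\epsilon)}Z+m\Big(1-\frac tZ\Big)^+.
\]
Here $\E[k/Z]=N$, and $\E[k(1-t/Z)^+]$ is the expected number of finalists with quantile above $t$. Thus
\[
\REV^\D(F_\epsilon,N)\le Nt+W^\D_{N,k,m}(t)+N\epsilon.
\]
Letting $\epsilon\to0$ and taking the infimum over $t\in(0,1)$ completes the proof.
\end{proof}

We first read the theorem with the same number of bidders on both sides.

\begin{corollary}[Number of Finalists]
Let $N=n>k$. If $k=m$, then $\gamma^\D(n,n)=\gamma^\B(n,n)$. If $k>m$, then $\gamma^\D(n,n)<\gamma^\B(n,n)$. Both ratios are at least $k/(k+m)$. As $k\to\infty$, uniformly in $m\le k$,
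\[
1-\gamma^\sigma_\infty=(1-o(1))\,\frac m{k+m}\qquad\text{for }\sigma\in\{\D,\B\}.
\]
\end{corollary}
\begin{proof}
If $k=m$, then $w^\D=w^\B$. If $k>m$, then $W^\D_{N,k,m}(t)$ is strictly less than both $W^\B_{N,k,m}(t)$ and $m(1-t)$ for $0<t<1$. Both objectives equal $1$ at the endpoints, so the minima are strictly ordered.

By Jensen's inequality, $\E w^\D(P_x)\ge m(1-x/k)^+$, which gives the bound $k/(k+m)$. Conversely, $1-\gamma^\B_\infty\ge m\,\P(P_x\ge k)/(x+m)$ for every $x$. Take $x=k+k^{2/3}$ and apply Chebyshev's inequality.
\end{proof}

Next we ask when additional bidders remove the loss entirely.

\begin{corollary}[Number of Bidders]
Let $m\le k<n\le N$. The ex-post clock auction with $k$ finalists and $N$ bidders earns at least $\OPT(F,n)$ for every $F\in\mathcal F$ if and only if
\[
k>m\qquad\text{and}\qquad N\ge\frac{k(n-m)}{k-m}.
\]
For $k=m$, no $N$ suffices even for Bayesian finalist auctions. For $m=1$ and $k=2$, the least sufficient $N$ is $2n-2$ under dominant strategies. For Bayesian auctions it is $(1+o(1))\,n/(1-h)\approx1.425\,n$ as $n\to\infty$, where $h:=\max_{x>0}\P(P_x\ge2)/x$.
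\end{corollary}
\begin{proof}
With $X\sim\Bin(N,t)$,
\[
Nt+W^\D_{N,k,m}(t)-nt-m(1-t)=\Big(\frac{N(k-m)}k-(n-m)\Big)t+\frac mk\,\E(X-k)^+.
\]
The last term is non-negative and is $O(t^{k+1})$ as $t\to0$. So $\gamma^\D(N,n)=1$ exactly when the coefficient of $t$ is non-negative. For $k=m$ we have $\gamma^\B=\gamma^\D$.

For $m=1$ and $k=2$, the condition $\gamma^\B(N,n)=1$ reads $N-n+1\ge\sup_{t>0}\P(X\ge2)/t$. With $x=Nt$, the function $\P(X\ge2)/x$ is at most $\min\{x/2,1/x\}$ and converges locally uniformly to $\P(P_x\ge2)/x$. The supremum is therefore $(h+o(1))N$.
\end{proof}

Thus the best guarantee that holds for every $F\in\mathcal F$ and every market size is $\gamma^\sigma_\infty$. Some values, rounded to three decimals, are
\[
\begin{array}{c|cccc}
(m,k)&(1,1)&(1,2)&(1,3)&(2,2)\\\hline
\gamma^\D_\infty&0.682&0.755&0.801&0.635\\
\gamma^\B_\infty&0.682&0.796&0.848&0.635
\end{array}
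\]
With as many finalists as units, the guarantee tends to $1/2$ as the supply grows. With one unit and two finalists, the first-order conditions give
\[
\gamma^\D_\infty=1-\tfrac12(1+c)e^{-c}\approx0.755,\qquad
\gamma^\B_\infty=1-de^{-d}\approx0.796,
\]
where $c$ and $d$ are the positive roots of $2e^c=c^2+3c+3$ and $e^d=(1+d)^2$.

\end{document}
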